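# D-Stationary Points of ρ-Margin Loss SVM at Corank k: A SETH-Tight 2^k Bound for Descent on Polynomially Conditioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and So (2022) compute d(irectional)-stationary points of the ρ-margin loss SVM when the data matrix is surjective. They leave open whether that assumption can be relaxed. We measure the failure of surjectivity by the corank $k$, and study the task of finding a d-stationary point no worse than a given starting point. For data that are polynomially conditioned apart from $k$ singular values, we give a randomized algorithm that solves this task exactly in expected time $2^k\cdot\mathrm{poly}$. Under the randomized Strong Exponential Time Hypothesis (SETH), the base 2 is optimal on such data. The lower bound holds even for approximating an arbitrary d-stationary point that beats the constant classifiers. Under the randomized Exponential Time Hypothesis (ETH), polynomial time on such data therefore extends to corank $O(\log n)$ and no further. We also show, unconditionally, that the ADMM scheme of Tian and So can fail at corank one.

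## 1 INTRODUCTION

Bounded losses protect a classifier against outliers, but they make training nonconvex and nonsmooth. Given data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, and parameters $c,\rho>0$, the ρ-margin loss SVM is

$$\min_{w=(\theta,b)}\ F(w):=\frac c2\|\theta\|^2+\sum_{i=1}^n\phi_\rho(z_i^\top w),\qquad \phi_\rho(u):=\min\{1,\max\{0,1-u/\rho\}\},\tag{1.1}$$

where $z_i=(y_ix_i,y_i)$. Let $Z$ be the matrix with rows $z_i^\top$. Its *corank* is $n-\operatorname{rank}Z$.

Tian and So [2022] showed that the d-stationary points of (1.1) are its local minimizers. When $Z$ is surjective, that is, of corank zero, their semi-proximal ADMM (SpADMM) converges to such a point at a local linear rate. They name surjectivity as the first limitation of their work, and they call for a computable characterization of d-stationarity that does without it.

A complexity statement needs some requirement on the quality of the output, because $(0,b)$ is a local minimizer whenever $|b|>\rho$. We use the requirement that every descent method meets.

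**Problem DESCENT.** Given rational data and parameters and a rational point $w^0$, find a d-stationary point $w$ with $F(w)\le F(w^0)$.

### 1.1 Prior Arts

Global minimization of (1.1) is NP-hard [Maibing and Igel, 2015]. The enhanced DC algorithms of Pang et al. [2017] and Cui et al. [2018] reach d-stationarity in the limit without a rank assumption, but one step may involve exponentially many subproblems. Pang et al. also give a variant that samples one subproblem per step, with an almost sure asymptotic guarantee. Later methods include those of Feng and Yuan [2026] and Le Thi et al. [2026]. We know of no bound in terms of the corank for any of them.

Li and Pong [2015] show that nonconvex ADMM can diverge without surjectivity. Lin et al. [2026] prove convergence without surjectivity, but they require a prox-regular nonsmooth term. This excludes the concave kink of $\phi_\rho$.

On the complexity side, Tian and So [2025] prove that testing local minimality of a piecewise affine function is co-NP-hard. Ye [2026] studies such tests with the dimension as the parameter. These results leave the range between surjective and arbitrary data unexplored:

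*What does each linear dependency in the data cost, and how many can an efficient algorithm tolerate?*

### 1.2 Contributions

Call the data *polynomially conditioned* if Assumption 3.1 below holds with $\kappa\le\mathrm{poly}(n)$.

- **Lower bound.** Under randomized SETH, DESCENT has no $(2-\varepsilon)^k\cdot\mathrm{poly}$ algorithm on polynomially conditioned data of corank $k$. Under randomized ETH, no corank bound $\omega(\log n)$ admits a polynomial algorithm on such data (Theorem 3.4).
- **Matching algorithm.** On polynomially conditioned data, DESCENT can be solved exactly in expected time $2^k\cdot\mathrm{poly}$, and deterministically in time $4^k\cdot\mathrm{poly}$ (Theorem 3.3).
- **Characterization.** With no conditioning assumption, d-stationarity at corank $k$ can be tested by at most $2^k$ linear programs (Proposition 3.2). This base is also optimal under SETH.
- **SpADMM.** On a data set of corank one, every convergent run of SpADMM ends at a point no better than a constant classifier, although a much better point exists (Proposition 4.1).

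**Notations.** We write $K=\operatorname{diag}(I_d,0)$, and $\sigma_j(Z)$ for the $j$-th largest singular value of $Z$. The entries of $Zw$ are the *margins* of $w$. The bit length of the input is $L$. The best value of a constant classifier is $F_{\rm const}:=\min_bF(0,b)$, which equals the size of the smaller class.

Rescaling $w$ replaces $(c,\rho)$ by $(c\rho^2,1)$ and leaves $Z$ unchanged. We therefore take $\rho=1$ from now on and write $\phi=\phi_1$.

## 2 PRELIMINARIES

### 2.1 Stationarity and Convex Pieces

A point $w$ is *d-stationary* if $F'(w;v)\ge0$ for every direction $v$. We split $F$ according to the set of inliers, as Suzumura et al. [2017] do. For $I\subseteq[n]$, define the convex *piece*

$$F_I(w):=\frac c2\|\theta\|^2+\sum_{i\in I}\max\{0,1-z_i^\top w\}+n-|I|,\qquad F_I^*:=\min F_I.$$

Then $F=\min_IF_I$. We call $I$ *active* at $w$ if $F_I(w)=F(w)$, which is equivalent to

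$$\{i:z_i^\top w>0\}\subseteq I\subseteq\{i:z_i^\top w\ge0\}.$$

Minimizing a piece is an ordinary hinge loss SVM problem. An exact minimizer $w_I$ can be computed in polynomial time [Kozlov et al., 1980]. Note that $F(w_I)\le F_I^*\le F_I(0)=n$.

All minimizers of $F_I$ have the same $\theta$, and their biases form a closed interval. Let $T_I(w)$ be the minimizer whose bias is nearest to that of $w$.

### 2.2 Complexity Hypotheses

We use the hypotheses of Impagliazzo and Paturi [2001], stated for bounded-error randomized algorithms and formulas with $m$ variables.

- **ETH:** for some $\varepsilon>0$, 3-SAT cannot be decided in time $O(2^{\varepsilon m})$.
- **SETH:** for every $\varepsilon>0$ there is an $h$ such that $h$-SAT cannot be decided in time $O(2^{(1-\varepsilon)m})$.

Our reductions are deterministic. The deterministic hypotheses thus give the same bounds against deterministic algorithms.

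**Fact 2.1** (sparsification; Impagliazzo et al., 2001)**.** *For every $h$ and $\eta>0$ there is a constant $C$ with the following property. In time $2^{\eta m}\mathrm{poly}(m)$, an $h$-CNF formula can be written as a disjunction of at most $2^{\eta m}$ $h$-CNF formulas on the same variables, each with at most $Cm$ clauses.*

## 3 MAIN RESULTS

We replace surjectivity by the following condition.

**Assumption 3.1** (conditioning)**.** *Integers $0\le k<n$ and $\kappa\ge1$ are given such that*
$$\max_i\|x_i\|^2\le\kappa c,\qquad \sigma_{n-k}(Z)^2\ge c/\kappa.$$

The remaining $k$ singular values may be zero or arbitrarily small. The case $k=0$ is a quantitative form of surjectivity.

**Proposition 3.2** (dual characterization)**.** *Let $q=Zw$ and $B=\{i:q_i=0\}$. The following are equivalent.*

*(a) $w$ is d-stationary.*

*(b) $w$ minimizes every piece that is active at $w$.*

*(c) For every $s\in\{0,1\}^B$ there is an $\alpha\in[0,1]^n$ with $cKw=Z^\top\alpha$, $\alpha_B=s$, $\alpha_i=1$ when $0<q_i<1$, and $\alpha_i=0$ when $q_i\notin[0,1]$.*

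*If $Z$ has corank $k$, these conditions imply $|B|\le k$. Hence at most $2^k$ linear programs decide d-stationarity.*

### 3.1 Algorithm: Sampling Nearby Pieces

Put $\delta:=1/(8\kappa(k+1))$ and define

$$S(w):=\{i:|z_i^\top w|\le\delta\},\qquad \mathcal I(w):=\big\{I:\{i:z_i^\top w>\delta\}\subseteq I\subseteq\{i:z_i^\top w\ge-\delta\}\big\}.$$

Thus $|\mathcal I(w)|=2^{|S(w)|}$. The following deterministic subroutine looks for a d-stationary point close to $w$.

> **Finish$(w)$.** Set $w'=w$. Scan the pieces active at $w'$ in lexicographic order.
>
> - On meeting a piece with $F_I^*<F(w')$, set $w'\leftarrow T_I(w')$. If now $\|Z(w'-w)\|_\infty>\delta$, report failure. Otherwise start a new scan.
> - If a scan meets no such piece, return $w'$.

> **Algorithm 1.** Set $w=w_I$ for some $I$ active at $w^0$. Then repeat the following iteration.
>
> - **Case $|S(w)|>k$.** Compute the direction $v$ of Lemma B.1. Let $w'$ be the better of $w\pm4\delta v$. Set $w\leftarrow w_I$ for some $I$ active at $w'$.
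> - **Case $|S(w)|\le k$.** With probability $2^{-k}$, call Finish$(w)$. If it returns a point, output that point and stop. If the algorithm has not stopped, draw $I$ uniformly from $\mathcal I(w)$, and set $w\leftarrow w_I$ if $F_I^*<F(w)$.

**Theorem 3.3** (upper bound)**.** *Under Assumption 3.1, Algorithm 1 solves DESCENT exactly in expected time $2^k\kappa^3\,\mathrm{poly}(L)$. A deterministic variant takes time $4^k\kappa^3\,\mathrm{poly}(L)$. In particular, DESCENT is solvable in deterministic polynomial time when $k=O(\log n)$ and $\kappa\le\mathrm{poly}(n)$.*

### 3.2 Lower Bound

The lower bound holds for an easier task.

**Problem WEAK DESCENT.** Given data and a point $w^0$ with $F(w^0)<F_{\rm const}$, find a point within distance $n^{-3}$ of some d-stationary point $w$ with $F(w)<F_{\rm const}$.

Every solution of DESCENT solves this problem.

**Theorem 3.4** (lower bound)**.** *Consider instances with $c=\rho=1$ and corank $k$ that satisfy Assumption 3.1 with $\kappa=n^2$.*

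*(a) Under SETH, for every $\varepsilon>0$, no bounded-error algorithm solves WEAK DESCENT in time $2^{(1-\varepsilon)k}\mathrm{poly}(L)$. The same holds for testing whether a given point is d-stationary.*

*(b) Let $k_0(n)/\log n\to\infty$. Under ETH, neither task has a bounded-error polynomial-time algorithm on the instances with $k\le k_0(n)$.*

## 4 DISCUSSION

### 4.1 Semi-proximal ADMM

Let $g(q)=\sum_i\phi(q_i)$ and
$$\mathcal L(w,q,\lambda)=\tfrac c2\|\theta\|^2+g(q)+\lambda^\top(Zw-q)+\tfrac\beta2\|Zw-q\|^2.$$
SpADMM is the iteration

$$\begin{aligned}q^{t+1}&\in\operatorname*{Argmin}_q\ \mathcal L(w^t,q,\lambda^t)+\tfrac\gamma2\|q-q^t\|^2,\\ w^{t+1}&=\operatorname*{argmin}_w\ \mathcal L(w,q^{t+1},\lambda^t),\\ \lambda^{t+1}&=\lambda^t+\beta(Zw^{t+1}-q^{t+1}).\end{aligned}$$

Tian and So [2022, Example 4.1] exhibit a global minimizer with zero margins at corank four. With a single dependency, such a point can already be the only useful local minimizer.

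**Proposition 4.1.** *There are data of corank one, satisfying Assumption 3.1 with $c=k=1$ and $\kappa=n^2$, for which $\min F<0.26\,F_{\rm const}$ and the following holds. For all $\beta,\gamma>0$ and every initialization, if SpADMM converges to $(w^*,q^*,\lambda^*)$, then $F(w^*)\ge F_{\rm const}$.*

So no sharper analysis can make SpADMM solve DESCENT at corank one, whereas Algorithm 1 solves it on these data in expected polynomial time.

### 4.2 On Assumption 3.1

Theorem 3.3 also gives new information for surjective data. It produces an exact solution within an explicit time bound. Moreover, the bound remains polynomial when the $O(\log n)$ smallest singular values are arbitrarily small, provided the rest of the data is polynomially conditioned.

## 5 PROOF SKETCH

### 5.1 Upper Bound

Suppose that more than $k$ margins are nearly zero. Then some direction changes only those margins, and concavity gives a definite decrease. Otherwise at most $2^k$ pieces matter near $w$.

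Following these pieces one by one may be slow, since a descent path of $M$ short steps is only guaranteed a gain of order $1/M$. But a long path also contains many improving pieces. A weighted Cauchy–Schwarz inequality shows that the gains of all the pieces *sum* to an inverse polynomial whenever Finish fails. A single random piece therefore gains $2^{-k}/\mathrm{poly}$ in expectation.

The random choice of a nearly active piece comes from Pang et al. [2017]. The combination of sampling with local descent goes back to Aldous [1983].

### 5.2 Lower Bound

Proposition 3.2(c) asks whether every vertex of a cube lies in a projection of a polytope of multipliers. This containment view also underlies the hardness proof of Tian and So [2025]. Here the multipliers range over an affine space whose dimension is the corank, while additional inequalities cost only additional data points.

We spend one dimension on each Boolean variable. By the standard device of grouping the clauses of a sparse formula, we spend only about $\eta m$ dimensions on all the clauses. Finally, we choose the features so that an unsatisfiable formula leaves just one d-stationary point below $F_{\rm const}$. Passing from testing to search through a unique candidate follows Ahmadi and Zhang [2022].

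## 6 LIMITATIONS & REMARKS

For polynomially conditioned data, and under SETH, each linear dependency doubles the worst-case cost of DESCENT, up to polynomial factors. Several questions remain.

- For deterministic algorithms, we only place the base between 2 and 4.
- We do not show that the polynomial dependence on $\kappa$ is necessary.
- The corank is at least $n-d-1$, so Theorem 3.3 does not help when $n\gg d$. The polynomial factors are not optimized, and we make no claim about practical speed.

## References

A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.*, 2022.

D. Aldous. Minimization algorithms and random walk on the d-cube. *Ann. Probab.*, 11, 1983.

Y. Cui, J.-S. Pang, and B. Sen. Composite difference-max programs for modern statistical estimation problems. *SIAM J. Optim.*, 28, 2018.

Z. Feng and Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.

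R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 62, 2001.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20, 1980.

H. A. Le Thi, V. N. Huynh, and T. Pham Dinh. Finding directional stationary points of DC programs. arXiv:2605.15838, 2026.

G. Li and T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.*, 25, 2015.

H. Lin, J. Yang, S. Chen, and S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

S. F. Maibing and C. Igel. Computational complexity of linear large margin classification with ramp loss. *AISTATS*, 2015.

J.-S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*, 42, 2017.

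S. Suzumura, K. Ogawa, M. Sugiyama, M. Karasuyama, and I. Takeuchi. Homotopy continuation approaches for robust SV classification and regression. *Mach. Learn.*, 106, 2017.

L. Tian and A. M.-C. So. Computing d-stationary points of ρ-margin loss SVM. *AISTATS*, 2022.

L. Tian and A. M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. *SODA*, 2025. arXiv:2501.03224.

Y. Ye. Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses. arXiv:2605.10219, 2026.

# Supplementary Material

## A Optimality Condition

By convex subdifferential calculus, $w$ minimizes $F_I$ if and only if there is an $\alpha\in[0,1]^n$ such that

$$cKw=Z^\top\alpha,\qquad \alpha_i=\begin{cases}0&\text{if } i\notin I\text{ or }z_i^\top w>1,\\ 1&\text{if } i\in I\text{ and }z_i^\top w<1.\end{cases}\tag{A.1}$$

*Proof of Proposition 3.2.* Near $w$, the function $F$ is the minimum of the pieces active at $w$. So $F'(w;v)$ is the minimum of their directional derivatives. Since the pieces are convex, (a) and (b) are equivalent.

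The active pieces are the sets $\{i:q_i>0\}\cup\{i\in B:s_i=1\}$ for $s\in\{0,1\}^B$. Hence (A.1) shows that (b) and (c) are equivalent.

If $|B|>k$, the range of $Z$ contains a nonzero vector $u=Zv$ supported on $B$. Then
$$F'(w;v)+F'(w;-v)=-\|u\|_1<0,$$
so (a) fails. □

## B Technical Lemmas

Assumption 3.1 is in force in this section and the next.

**Lemma B.1** (many small margins)**.** *If $|S(w)|>k$, one can compute in polynomial time a vector $v$ with*
$$\min\{F(w+4\delta v),F(w-4\delta v)\}\le F(w)-\delta/2.$$

*Proof.* Fix $S'\subseteq S(w)$ of size $k+1$. The span of the leading $n-k$ left singular vectors of $Z$ contains a nonzero vector $u$ supported on $S'$. Scale it so that $u_i=\|u\|_\infty=1$ for some $i$. Then $u=Zv$ for some $v$ with
$$\|v\|^2\le\frac{k+1}{\sigma_{n-k}(Z)^2}\le\frac{\kappa(k+1)}c.$$

To compute a vector with these properties, solve for each $i\in S'$ the convex quadratic program
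$$\min\|v\|^2\quad\text{s.t.}\quad z_i^\top v=1,\quad |z_j^\top v|\le1\ (j\in S'),\quad z_j^\top v=0\ (j\notin S'),$$
and keep the best solution. Write $u=Zv$ and $q=Zw$.

We have $\phi(a)=1-\max\{a,0\}$ for $a\le1$, and $5\delta\le1$. Averaging over the two signs therefore gives

$$\begin{aligned}\frac{F(w+4\delta v)+F(w-4\delta v)}2-F(w)&\le8c\delta^2\|v\|^2-\frac12\sum_{j\in S'}\max\{4\delta|u_j|-|q_j|,0\}\\&\le\delta-\frac{3\delta}2.\end{aligned}$$

The last step uses $8\delta\kappa(k+1)=1$ and keeps only a term with $u_j=1$. □

**Lemma B.2** (step length)**.** *Let $F_I(w)\le n$ and $D=F_I(w)-F_I^*$. Then*
$$\|Z(T_I(w)-w)\|_\infty\le6n\sqrt{\kappa D}.$$

*Proof.* Write $w=(\theta,b)$ and $T_I(w)=(\theta',b')$. Since $F_I-\frac c2\|\theta\|^2$ is convex, we have $\frac c2\|\theta'-\theta\|^2\le D$. Hence $|x_i^\top(\theta'-\theta)|\le R:=\sqrt{2\kappa D}$ for all $i$.

Both $c\|\theta\|^2$ and $c\|\theta'\|^2$ are at most $2n$, so
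$$F_I(\theta',b)-F_I(\theta,b)\le nR+\frac c2\|\theta'-\theta\|\big(\|\theta\|+\|\theta'\|\big)\le nR+2\sqrt{nD}.$$

The function $F_I(\theta',\cdot)$ is convex and piecewise affine with integer slopes, and $b'$ is its minimizer nearest to $b$. Its slopes between $b$ and $b'$ thus have absolute value at least one. Using $D\le n$, we get
$$|b'-b|\le F_I(\theta',b)-F_I^*\le nR+2\sqrt{nD}+D\le nR+3\sqrt{nD}.$$
Each margin therefore changes by at most $(n+1)R+3\sqrt{nD}\le6n\sqrt{\kappa D}$. □

Set
$$\Delta:=\frac{\delta^2}{36n^2\kappa(k+1)}.$$

**Lemma B.3** (success or large total gain)**.** *Let $F(w)\le n$ and $|S(w)|\le k$.*

*(a) Finish$(w)$ examines at most $2^{k+1}$ pieces, counted with repetition.*

*(b) If it returns $w'$, then $w'$ is d-stationary and $F(w')\le F(w)$.*

*(c) If it fails, then $\sum_{I\in\mathcal I(w)}\max\{F(w)-F_I^*,0\}\ge\Delta$.*

*Proof.* (a) Every scan takes place at a point $w'$ with $\|Z(w'-w)\|_\infty\le\delta$. All pieces active at such a point belong to $\mathcal I(w)$.

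The value $F(w')$ strictly decreases from one scan to the next. An examined piece that causes no move has $F_I^*=F(w')$, which can hold in only one scan. A piece also causes at most one move, because afterwards $F(w')\le F_I^*$. So each piece is examined at most twice.

(b) In the last scan, every active piece has $F_I^*=F(w')=F_I(w')$. Apply Proposition 3.2.

(c) Let the moves be $w_j=T_{I_j}(w_{j-1})$ for $j=1,\dots,M$, with $w_0=w$. The $I_j$ are distinct members of $\mathcal I(w)$, so $M\le2^k$. Put $D_j=F(w_{j-1})-F_{I_j}^*$. Since $I_j$ is active at $w_{j-1}$, failure and Lemma B.2 give
$$\delta<6n\sqrt\kappa\sum_{j=1}^M\sqrt{D_j}.$$

Because $F(w_i)\le F_{I_i}^*$ for each $i$, we have $F(w)-F_{I_j}^*\ge D_1+\dots+D_j$. Sum over $j$ and apply Cauchy–Schwarz:

$$\sum_{j=1}^M\big(F(w)-F_{I_j}^*\big)\ \ge\ \sum_{j=1}^M(M-j+1)D_j\ \ge\ \frac{\big(\sum_j\sqrt{D_j}\big)^2}{\sum_{j=1}^M1/j}\ \ge\ \Delta.$$

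The last step uses $\sum_{j\le M}1/j\le1+\ln M\le k+1$. □

## C Proof of Theorem 3.3

**Step 1 (correctness).** After initialization, $F(w)\le\min\{n,F(w^0)\}$, and $F(w)$ never increases. By Lemma B.3(b), any output solves DESCENT.

**Step 2 (number of iterations).** Let $\Phi=1+F(w)/\Delta$ while the algorithm runs, and $\Phi=0$ once it has stopped. This quantity is nonnegative and never increases. Conditionally on the past, each iteration decreases it by at least $2^{-k}$ in expectation:

- If $|S(w)|>k$, then $F$ decreases by at least $\delta/2\ge\Delta$, by Lemma B.1.
- If $|S(w)|\le k$ and Finish$(w)$ would succeed, the algorithm stops with probability $2^{-k}$.
- If $|S(w)|\le k$ and Finish$(w)$ would fail, the random piece decreases $F$ by at least $2^{-k}\Delta$ in expectation, by Lemma B.3(c).

The expected number of iterations is therefore at most
$$2^k(1+n/\Delta)=O\big(2^k(k+1)^3n^3\kappa^3\big).\tag{C.1}$$

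**Step 3 (cost of an iteration).** Every iterate of the main loop is some $w_I$, so its bit length is polynomial in $L$. Inside Finish, $\theta$ is that of some $w_I$. The bias is either inherited or a breakpoint of $F_I(\theta,\cdot)$. Bit lengths therefore do not accumulate.

By Lemma B.3(a), Finish costs $2^k\mathrm{poly}(L)$. It is called with probability $2^{-k}$, so the conditional expected cost of an iteration is $\mathrm{poly}(L)$. Together with (C.1), this proves the first claim.

**Step 4 (deterministic variant).** When $|S(w)|\le k$, always call Finish. If it fails, move to $w_I$ for the $I\in\mathcal I(w)$ with the smallest $F_I^*$. Every iteration but the last then decreases $F$ by at least $2^{-k}\Delta$. So (C.1) bounds the number of iterations, and each costs $2^k\mathrm{poly}(L)$. □

## D Proof of Theorem 3.4

### D.1 From a Polytope to a Data Set

Let $1\le r\le k$ and $a_1,\dots,a_J\in\mathbb Q^k$. Assume that these vectors and the unit vectors $e_1,\dots,e_r$ together span $\mathbb R^k$. Call $s\in\{0,1\}^r$ *extendable* if some $\mu\in\mathbb R^k$ has $s$ as its first $r$ coordinates and satisfies $|a_j^\top\mu|\le1$ for all $j$.

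We give each data point a vector $A_i\in\mathbb Q^k$, a label $y_i$ and a target margin $\bar q_i$.

| Points | $A_i$ | $y_i$ | $\bar q_i$ |
|---|---|---|---|
| one for each $l\in[r]$ | $e_l$ | $+1$ | $0$ |
| two for each $l\in[r]$ | $-e_l/4$ | $+1$ | $1$ |
| two for each $l\in[r]$ | $e_l/4$ | $-1$ | $1$ |
| four for each $j\in[J]$, one per choice of signs | $\pm a_j/4$ | $\pm1$ | $1$ |
| padding pairs, one point of each label | $0$ | $\pm1$ | $1$ |

Any amount of padding that makes $n\ge2^{14}$ is allowed. Call the first $r$ points *boundary points* and the others *regular*. There are $N$ regular points of each label, where $N\ge2r$. Thus $F_{\rm const}=N$.

Let $A$ be the $k\times n$ matrix with columns $A_i$. It has rank $k$, and the table gives
$$A\bar q=0,\qquad Ay=0,\qquad y^\top\bar q=0,\qquad\|\bar q\|^2=2N.$$

Let $P$ be the orthogonal projector onto $\ker A$, and let $\Pi=\bar q\bar q^\top/(2N)$. Define
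$$X:=2\Pi+\frac1n(P-\Pi).$$
This symmetric rational matrix is computable in polynomial time. Its kernel is the range of $A^\top$, and its nonzero eigenvalues are $2$ and $1/n$.

Let $x_i$ be $y_i$ times the $i$-th row of $X$, so that $Z=[X\ \ y]$, and set $c=1$. Since $y\in\ker A$, the corank of $Z$ is exactly $k$. We also have $\|x_i\|\le2$ and $ZZ^\top\succeq X^2$. Hence Assumption 3.1 holds with $\kappa=n^2$.

Put $\bar w=(\bar q/2,0)$. Then $Z\bar w=\bar q$ and
$$F(\bar w)=N/4+r<N.$$
For $s\in\{0,1\}^r$, let $I_s$ consist of all regular points and the boundary points $l$ with $s_l=1$. These are exactly the pieces active at $\bar w$.

**Lemma D.1.** *The point $\bar w$ minimizes $F_{I_s}$ if and only if $s$ is extendable. In that case it is the only minimizer.*

*Proof.* The equation $K\bar w=Z^\top\alpha$ says that $X\alpha=\bar q/2$ and $y^\top\alpha=0$. The solutions of the first equation are $\alpha=\bar q/4+A^\top\mu$ with $\mu\in\mathbb R^k$, and they all satisfy the second.

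At the boundary points, (A.1) requires $\mu_l=s_l$. At the regular points, it requires $1/4+A_i^\top\mu\in[0,1]$. This is automatic for the columns $\pm e_l/4$ and $0$. For the columns $\pm a_j/4$, it is equivalent to $|a_j^\top\mu|\le1$. This proves the first claim.

The optimal $\theta$ is unique, and
$$F_{I_s}(\bar q/2,b)-F_{I_s}(\bar w)\ge(N-r)|b|.$$
Since $N>r$, the optimal bias is unique as well. □

**Lemma D.2.** *If $F(w)<N$, then every regular point has positive margin at $w$.*

*Proof.* We have $\|\theta\|^2<2N\le n$. Put $\tau=\bar q^\top\theta/N$ and $\xi=1/128$. Then
$$Zw=\tau\bar q+by+u,\qquad\|u\|\le\|\theta\|/n\le\xi,\qquad\tfrac12\|\theta\|^2\ge N\tau^2/4.$$

Suppose that a regular point with label $\varsigma$ has nonpositive margin. Since $F(w)<N$, another regular point with that label has positive margin. Hence $|\tau+\varsigma b|\le\xi$.

It follows that the regular margins of label $\varsigma$ are at most $2\xi$, and those of the other label are at most $2\tau+2\xi$. Therefore
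$$F(w)/N\ge\tau^2/4+(1-2\xi)+\phi(2\tau+2\xi).$$
If $\tau\ge1/4$, the first term is at least $1/64=2\xi$. Otherwise the last term is at least $1/2-2\xi\ge2\xi$. In both cases $F(w)\ge N$, a contradiction. □

**Corollary D.3.** *The point $\bar w$ is d-stationary if and only if every $s$ is extendable. In that case it is the only d-stationary point with $F<F_{\rm const}$.*

*Proof.* The first claim follows from Proposition 3.2 and Lemma D.1. For the second, let $w$ be d-stationary with $F(w)<N$. By Lemma D.2, some $I_s$ is active at $w$. Then $w$ minimizes $F_{I_s}$, and Lemma D.1 gives $w=\bar w$. □

### D.2 From a Formula to a Polytope

Take a CNF formula with $m$ variables whose clauses are divided into $G$ groups. For each group $g$, let $\mathcal P_g$ be the set of assignments to its variables that satisfy all its clauses. We may assume that every $\mathcal P_g$ is nonempty, since otherwise the formula is unsatisfiable.

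Set $r=m+1$ and $k=m+1+G$, and write $\mu=(\mu_0,\dots,\mu_m,\nu_1,\dots,\nu_G)$. For $p\in\mathcal P_g$, put
$$H_p(\mu):=\sum_{i:p_i=0}\mu_i+\sum_{i:p_i=1}(\mu_0-\mu_i),$$
where $i$ ranges over the variables of the group. When $\mu_0=1$ and $\mu_1,\dots,\mu_m$ are Boolean, this is the Hamming distance to $p$ on those variables.

Let $\ell_1,\dots,\ell_J$ be the linear forms
$$\nu_g-H_p(\mu)\quad(g\in[G],\ p\in\mathcal P_g),\qquad\text{and}\qquad\mu_0-\sum_g\nu_g.$$
Define $a_j$ by $a_j^\top\mu=\mu_0+\ell_j(\mu)/m$. The spanning condition of Section D.1 holds because each $\mathcal P_g$ is nonempty. Build the corresponding data set.

**Lemma D.4.** *A vector $(s_0,\dots,s_m)$ fails to be extendable exactly when $s_0=1$ and $(s_1,\dots,s_m)$ satisfies the formula.*

*Proof.* If $s_0=0$, take $\nu=0$. Then $|\ell_j|\le m$, so $|a_j^\top\mu|\le1$ for all $j$.

If $s_0=1$ and the assignment violates group $g$, take $\nu=e_g$. Since $H_p\ge1$ for every $p\in\mathcal P_g$, all the $\ell_j$ lie in $[-m,0]$. So $a_j^\top\mu\in[0,1]$.

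Finally, let $s_0=1$ and let the assignment be satisfying. An extension would have $\ell_j\le0$ for all $j$. Taking $p$ to be the restriction of the assignment to group $g$ gives $\nu_g\le0$ for every $g$. The last form gives $\sum_g\nu_g\ge1$, a contradiction. □

**Lemma D.5.** *If the formula is satisfiable, no d-stationary point lies within distance $2n^{-3}$ of $\bar w$.*

*Proof.* Suppose that $w=(\theta,b)$ is such a point. Its regular margins are positive and its boundary margins are less than 1. So $w$ minimizes some $F_{I_s}$.

By Corollary D.3 and Lemma D.4, $\bar w$ is not d-stationary, so $w\ne\bar w$. By Lemma D.1, $s$ is not extendable. Thus $s_0=1$ and $(s_1,\dots,s_m)$ is satisfying.

Let $\alpha$ be the multiplier given by (A.1). Then $\theta=X\alpha$, $\alpha\ge0$, and $\alpha$ equals $s$ on the boundary points. Write $\alpha=\bar q/4+A^\top\mu+u$ with $u\in\ker A$. Since $Xu=\theta-\bar q/2$,
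$$\zeta:=\|u\|\le n\|\theta-\bar q/2\|\le2n^{-2}.$$

The boundary points give $|\mu_i-s_i|\le\zeta$ for $0\le i\le m$. The points with column $-a_j/4$ give $a_j^\top\mu\le1+4\zeta$. Hence $\ell_j(\mu)\le5m\zeta$ for every $j$.

Let $p(g)$ be the restriction of the assignment to group $g$, so that $H_{p(g)}(\mu)\le2m\zeta$. Adding the $G$ corresponding forms and the last form yields
$$1-\zeta-2mG\zeta\ \le\ \mu_0-\sum_gH_{p(g)}(\mu)\ \le\ 5m(G+1)\zeta.$$
So $1\le8m(G+1)\zeta$. But $n\ge5m$ and $n\ge4J\ge4(G+1)$, which gives $8m(G+1)\zeta\le4/5$. This is a contradiction. □

Now run an algorithm for WEAK DESCENT with $w^0=\bar w$. If the formula is unsatisfiable, the output is within $n^{-3}$ of $\bar w$, by Lemma D.4 and Corollary D.3. If it is satisfiable, the output is farther than $n^{-3}$ from $\bar w$, by Lemma D.5. So one call decides satisfiability. One test of d-stationarity at $\bar w$ does the same.

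### D.3 Running Time

Fix $h$ and $\eta\in(0,1)$, and apply Fact 2.1 to an $h$-CNF formula. Divide each resulting formula into $G\le\eta m+1$ groups of at most $\lceil C/\eta\rceil$ clauses. Each $\mathcal P_g$ then has constant size. Hence
$$J=O(m),\qquad k\le(1+\eta)m+2.$$
For a randomized algorithm, repeat each call $O(m)$ times and take the majority decision. A union bound then controls the error over all $2^{\eta m}$ formulas.

**Part (a).** We may assume $\varepsilon<1$. Take $\eta=\varepsilon/4$ and the least possible padding, so that $n=O(m)$. An algorithm with running time $2^{(1-\varepsilon)k}\mathrm{poly}(L)$ would decide $h$-SAT in time
$$2^{\eta m+(1-\varepsilon)(1+\eta)m}\,\mathrm{poly}(m)\le2^{(1-\varepsilon/2)m}\,\mathrm{poly}(m).$$
This holds for every $h$, which contradicts SETH.

**Part (b).** Take $h=3$ and pad each instance to $n=\Theta(2^{\eta m})$ points. Then $k=O(\eta^{-1}\log n)$, so $k\le k_0(n)$ for all large $m$. A polynomial-time algorithm would decide 3-SAT in time $2^{C'\eta m}\mathrm{poly}(m)$, where $C'$ does not depend on $\eta$. Since $\eta$ is arbitrary, this contradicts ETH. □

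## E Proof of Proposition 4.1

Use the construction of Section D.1 with $r=k=1$ and $J=0$. Both values of $s$ are extendable. By Corollary D.3, $\bar w$ is the only d-stationary point below $F_{\rm const}=N$. It has a zero margin, and $F(\bar w)=N/4+1<0.26N$.

Suppose that SpADMM converges to $(w^*,q^*,\lambda^*)$. Passing to the limit in the three updates shows that $Zw^*=q^*$, that $Kw^*+Z^\top\lambda^*=0$, and that $q^*$ minimizes
$$g(q)-(\lambda^*)^\top q+\frac{\beta+\gamma}2\|q-q^*\|^2.$$
Hence $g'(q^*;u)\ge(\lambda^*)^\top u$ for every $u$.

Taking $u=Zv$ shows that $w^*$ is d-stationary. Taking $u=\pm e_i$ gives $\phi'(q_i^*;1)+\phi'(q_i^*;-1)\ge0$, which fails at $q_i^*=0$. So $w^*$ has no zero margin, and $w^*\ne\bar w$. Therefore $F(w^*)\ge F_{\rm const}$. □
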